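\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Strongly Log-Concave Distributions at Scale:\\ Tight Pass and Round Bounds for Sampling, Counting and Mode Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many streaming passes, and how many MapReduce rounds, are needed for inference in a strongly log-concave distribution over the $k$-subsets of $n$ elements. Suppose that at most $s$ elements can be stored, where $\mathrm{poly}(k,\log n)\le s\le n/k^3$. For mode finding in $p$ passes, the optimal additive error in log-probability is
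\[
\Theta\!\left(\frac{k^2}{p^3}\cdot\min\{p,\log_s n\}^2\right)
\]
as long as this exceeds a constant multiple of $k\log n$. For sampling, and for approximating the normalizing constant, the optimal number of passes is $\Theta((k\log n/\log^2 s)^{1/3})$ when $\ln n\le k^{1/3}$. In MapReduce with memory $n^\delta$ per machine, the corresponding answers are an error of $\Theta(k^2/p^3)$ and $\Theta((k/\log n)^{1/3})$ rounds. Thus these distributions can be sampled with far fewer passes than the $O(k\log k)$ used by the down-up walk. On the other hand, polynomially many rounds are needed even for a $k^{O(k)}$-approximation of the mode, which takes a constant number of rounds for determinantal point processes. The algorithms run in polynomial time. The lower bounds hold in the element-store oracle model, allow unbounded computation, and use distributions of full support.
\end{abstract}

\section{Introduction}\label{sec:intro}

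A probabilistic model of diversity is used in three basic ways: one draws a sample from it, computes its normalizing constant, or looks for its most likely set. Strongly log-concave (SLC) distributions~\cite{gurvits} form a broad class of models for which all three tasks have efficient approximation algorithms. Let $\mu$ be a distribution over the $k$-subsets of a ground set $\cN$ of size $n$, where $k\ge2$. It is \emph{SLC} if its generating polynomial
\[
f(x)=\sum_{S}\mu(S)\,x^S,\qquad x^S=\prod_{u\in S}x_u,
\]
and all non-zero partial derivatives of $f$ are log-concave on the positive orthant. Examples include fixed-size determinantal point processes, all homogeneous strongly Rayleigh measures, and the uniform distribution over the bases of a matroid.

Kazemi, Minaee, Feldman and Karbasi~\cite{kazemi} studied mode finding for SLC distributions when the data does not fit in memory. They subtracted a quadratic term from the log-probability to make it submodular, and then applied their streaming and distributed algorithms for regularized submodular maximization. The resulting guarantees include an error term of order $k^2$, while offline local search loses only $O(k\log k)$~\cite{alovv}. This leaves open whether a few more passes or rounds remove the quadratic term, and how many are needed to recover what can be done offline. We answer these questions for mode finding, and also for sampling and counting.

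We use the \emph{element-store model} of~\cite{hkmy}. An oracle returns the weight $Z\mu(S)$, where $Z>0$ is an unknown normalizing constant, but only for sets $S$ whose elements are currently stored. A streaming algorithm sees the elements in the same adversarial order in every pass and stores at most $s\le n$ of them. In MapReduce, each machine holds at most $s$ elements in each round. As usual, the algorithm is given a starting set $S_0$ in the support. It is also given a number $B$ with $\mu(S_0)\ge e^{-B}$, and we write
\[
H=B+2k\ln n .
\]
For integer weights, $H$ can be taken to be of the order of their bit length plus $k\log n$. The \emph{loss} of a $k$-set $S$ is $\max_T\ln\mu(T)-\ln\mu(S)$.

\medskip\noindent\textbf{Our Results.}
Throughout, $C$ is a sufficiently large absolute constant. The first theorem gives the trade-off between passes, memory and loss.

\begin{theorem}\label{thm:mode}
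Let $p\ge1$ be an integer and let $\Lambda=\frac{k^2}{p^3}\min\{p,\log_s n\}^2$.
\begin{enumerate}
\item[(a)] If $s\ge H^C$, then a polynomial-time $p$-pass algorithm with memory $s$ finds, with probability at least $1-1/n$, a set of loss $O(\Lambda+k\log n)$.
\item[(b)] If $k^3\le s\le n/k^3$ and $\Lambda\ge Ck\ln n$, then every randomized $p$-pass algorithm storing $s$ elements has, on some instance, loss $\Omega(\Lambda)$ with probability at least $1-1/k$.
\end{enumerate}
\end{theorem}

The loss therefore decays like $1/p$ during the first $\log_s n$ passes, and like $1/p^3$ afterwards. A loss of $O(k\log n)$ is a much weaker goal than sampling, since a single sample achieves it. Nevertheless, the two goals turn out to need the same number of passes, up to a constant factor.

\begin{theorem}\label{thm:sample}
Let $p^*=(k\ln n/\ln^2 s)^{1/3}$ and $\eps\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If $s\ge (H/\eps)^C$, then a polynomial-time algorithm with memory $s$ and $O\big(p^*+\log_s n\cdot\log\frac{k\log n}{\eps}\big)$ passes samples from $\mu$ within total variation distance $\eps$. It also estimates $Z$ within a factor $1\pm\eps$ with probability at least $1-\eps$.
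\item[(b)] If $k^3\le s\le n/k^3$, $\ln n\le k^{1/3}$ and $k$ is large enough, then $\Omega(p^*)$ passes are needed to sample within total variation distance $1/2$, or to estimate $Z$ within a factor $2$ with probability $2/3$.
\end{enumerate}
\end{theorem}

When $\ln n\le k^{1/3}$ we have $p^*\ge k^{1/9}\log_s n$, so the bound in (a) is $O(p^*)$ for all $\eps\ge k^{-O(1)}$. The same methods settle the distributed setting.

\begin{theorem}\label{thm:mr}
Fix $\delta\in(0,1)$ and let $n^\delta\le s\le n/k^3$.
\begin{enumerate}
\item[(a)] If $s\ge(H/\eps)^C$, then $O(n/s)$ machines achieve loss $O(k^2/p^3+k\log n)$ in $O(p)$ rounds. They sample and estimate $Z$ as in Theorem~\ref{thm:sample}(a) in $O\big((k/\log n)^{1/3}+\log\frac{k\log n}{\eps}\big)$ rounds. The constants depend on $\delta$.
\item[(b)] If $p^3\le k/(C\ln n)$, then every $p$-round algorithm, even with $n^{10}$ machines, has loss $\Omega(k^2/p^3)$ with probability at least $1-1/k$ on some instance. Moreover, it can perform neither of the tasks in Theorem~\ref{thm:sample}(b).
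\end{enumerate}
\end{theorem}

Our algorithms use at most $s$ words of memory in the streaming setting. The lower bounds restrict only the number of stored elements, and allow unlimited computation and auxiliary memory. In the hard instances every $k$-set is a valid $S_0$ with $B=k^2+k\ln n$, so the algorithms apply to them. We prove the streaming upper bounds in Section~\ref{sec:streaming}, the distributed ones in Section~\ref{sec:distributed}, and all lower bounds in Section~\ref{sec:lower}.

\section{Related Work}\label{sec:related}

The theory of homogeneous SLC, or Lorentzian, polynomials was developed by Anari, Liu, Oveis Gharan and Vinzant~\cite{aov,alov} and by Br\"and\'en and Huh~\cite{bh}. The down-up walk mixes in $O(k\log(k/\eps))$ steps~\cite{alovv}, and each step can be carried out in one pass. Anari and Derezi\'nski~\cite{ad} showed that, given overestimates of the marginals, one can sample by restricting $\mu$ to a small random subset of $\cN$. Our final sampling step follows their argument, and our contribution is to find such overestimates in the optimal number of passes. Parallel sampling has also been studied with access to counting queries~\cite{abtv,agr}, which are not available in our setting.

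SLC distributions need not be log-submodular~\cite{gotovos}. Robinson, Sra and Jegelka~\cite{rsj} proved a weak form of log-submodularity, on which the mode finding results of~\cite{kazemi} are based. Anari and Vuong~\cite{av} gave composable core-sets with loss $O(k^2)$ for SLC distributions and loss $O(k\log k)$ for strongly Rayleigh ones; see~\cite{imor,bklz} for earlier work on determinants. The second bound yields loss $O(k\log k)$ in a constant number of rounds. By Theorem~\ref{thm:mr}, the same guarantee for SLC distributions takes $\Theta((k/\log k)^{1/3})$ rounds when $n$ and $s$ are suitable polynomials in $k$.\footnote{The papers~\cite{kazemi,rsj} also allow sets of size smaller than $k$. If an SLC distribution $\mu$ is supported on the independent sets of a matroid of rank at least $k$, then adding $k$ dummy elements gives a homogeneous SLC distribution with weights $\mu(S\cap\cN)\,|S\cap\cN|!/k!$~\cite{rsj}. This changes losses by at most $\ln k!$, so our upper bounds for mode finding extend to that setting.}

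Several of our ingredients come from earlier work. Algorithm~\ref{alg:threshold} combines the threshold rule of~\cite{bmkk} with the quadratic correction of~\cite{kazemi}. The multiplicative updates are in the spirit of Clarkson~\cite{clarkson}, and the distributed implementation uses the sample-and-prune method of~\cite{kmvv}. Revealing a hard instance one level at a time goes back to Karp, Upfal and Wigderson~\cite{kuw} and to Nemirovski~\cite{nemirovski}. The cube-root bound of~\cite{kuw} concerns finding a basis of a matroid, a task that takes a single pass with an independence oracle. The main difficulty for us is to hide the levels in the \emph{weights} of an SLC distribution. We do so by adapting the Brascamp--Lieb proof of Pr\'ekopa's theorem~\cite{bl}.

\section{Streaming Algorithm}\label{sec:streaming}

Let $\nu_u=\Pr_{S\sim\mu}[u\in S]$, so that $\sum_u\nu_u=k$. Elements with $\nu_u=0$ do not appear in $f$, and we ignore them in the analysis. For $x\ge0$ with $f(x)>0$, the \emph{price} of $u$ at $x$ is $\pi_u(x)=\partial_uf(x)/f(x)$. Increasing $x_u$ by $a$ multiplies $f(x)$ by $1+a\pi_u(x)$. We also have $f(\one)=1$, $\pi_u(\one)=\nu_u$ and $\sum_ux_u\pi_u(x)=k$. Concavity of $\ln f$ then gives
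\begin{equation}\label{eq:tangent}
\ln f(z)\le\ln f(x)+\sum_u\pi_u(x)z_u-k\qquad\text{for all }z\ge0 .
\end{equation}
The next lemma collects two standard consequences of log-concavity (compare~\cite{bh,aov}).

\begin{lemma}\label{lem:basic}
Let $x\ge0$ satisfy $f(x)>0$.
\begin{enumerate}
\item[(i)] If $u\notin Y\subseteq\cN$, then $\pi_u(x+\one_Y)\le2^{\min\{|Y|,k\}}\pi_u(x)$.
\item[(ii)] $-\ln f(x)\le\sum_u\nu_u\ln(\pi_u(x)/\nu_u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $I\subseteq\cN$ let $g=\partial_If$ and $a(I)=g(x)$. The matrix $g\nabla^2g-\nabla g\nabla g^{\top}$ is negative semidefinite on the open orthant, and by continuity at $x$. Since $g$ is multi-affine, its $2\times2$ principal minors give $(g\,g_{uv}-g_ug_v)^2\le g_u^2g_v^2$. Hence
\[
a(I)\,a(I+u+v)\le2\,a(I+u)\,a(I+v)\qquad\text{for distinct }u,v\notin I .
\]
The support of $\mu$ is the family of bases of a matroid~\cite{bh}, and the support of $x$ contains a basis. So $a(I)>0$ exactly when $I$ is independent. Induction on $|I|$ gives $a(I+u)\le2^{|I|}\pi_u(x)a(I)$ when $I+u$ is independent, and otherwise $a(I+u)=0$. The claim follows because $f(x+\one_Y)=\sum_{I\subseteq Y}a(I)$, $\partial_uf(x+\one_Y)=\sum_{I\subseteq Y}a(I+u)$, and only sets with $|I|\le k$ contribute.

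(ii) For $z>0$, Jensen's inequality gives $\ln f(z)=\ln\bE_{S\sim\mu}[z^S]\ge\sum_u\nu_u\ln z_u$. Combine this with~\eqref{eq:tangent}. Letting $z_u\to\infty$ shows that $\pi_u(x)>0$, and taking $z_u=\nu_u/\pi_u(x)$ proves the claim.
\end{proof}

Set $\tau=s^{-c}$ for a small absolute constant $c>0$, fixed in Appendix~\ref{sec:estimates}. Let $\lambda=\ln(1/\tau)$ and $D=\lceil\ln n/\lambda\rceil=\Theta(\log_s n)$, so that $n\le\tau^{-D}\le n^2$. By the choice of $C$ we may assume $\tau\le(\eps/H)^{10}$, where $\eps=1/2$ in the case of mode finding.

The algorithm maintains a probability $q_u$ for every element, with $q_u=1$ on $S_0$. We write $x\sim q$ for the random vector whose coordinates are independent, with $x_u=1/q_u$ with probability $q_u$ and $x_u=0$ otherwise. Each $q_u$ lies in $\{0,\tau^D,\dots,\tau,1\}$. Every vector at which the algorithm evaluates $f$ is at least $\one_{S_0}$ and has entries at most $n^2$. For such vectors $\ln f$ lies in $[-B,2k\ln n]$, an interval of length $H$.

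We measure progress by the \emph{gap}
\[
G(q)=-\bE_{x\sim q}[\ln f(x)] .
\]
For $u\notin S_0$, let $\pi_u^\circ$ be the price of $u$ at the vector obtained from $x$ by setting $x_u=0$. If $0<q_u<1$, the \emph{stress} of $u$ is
\[
e_u=\bE_{x\sim q}[\ln(1+\pi^\circ_u/q_u)] .
\]
Conditioned on the other coordinates, $u$ contributes $q_u\ln(1+\pi_u^\circ/q_u)$ to the expectation of $\ln f(x)$, and this is non-decreasing in $q_u$. Thus raising probabilities never increases the gap, and $0=G(\one)\le G(q)\le B$.

The first subroutine raises a few probabilities to $1$. Let $q[X]$ and $x[X]$ denote the vectors $q$ and $x$ with their coordinates in $X$ set to $1$. Define
\[
F(X)=\bE_{x\sim q}[\ln f(x[X])]=-G(q[X]),\qquad F(u\mid X)=F(X+u)-F(X).
\]
For now we assume access to estimates $\hat F(u\mid X)$ and $\hat e_u$ with additive error at most $\tau^2/4$. Appendix~\ref{sec:estimates} explains how to obtain them from a few samples, and how to represent $q$ in small memory.

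\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{\textsc{Rising-Threshold}}\label{alg:threshold}
$X\gets\varnothing$.\;
\For{every arriving element $u$ with $q_u<1$}{
\lIf{$\hat F(u\mid X)\ge\min\{|X|,k\}+2$}{add $u$ to $X$.}
}
$q\gets q[X]$.\;
\end{algorithm}

\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{\textsc{Sparsify}}\label{alg:main}
$q\gets\one_{S_0}$. Run \textsc{Rising-Threshold} (one pass), then replace each zero entry of $q$ by $\tau^D$.\;
\For{$j=1$ \KwTo $J$}{
Draw the samples $x\sim q$ needed for the estimates (one pass).\;
Run \textsc{Rising-Threshold} (one pass).\;
With respect to the new $q$, \emph{mark} every $u$ with $q_u<1$ and $\hat e_u>\tau^2/2$.\;
Set $q_u\gets q_u/\tau$ for all marked $u$.\;
}
\end{algorithm}

\subsection{What Does One Iteration Achieve?}

A pass that accepts $b\le k$ elements gains order $b^2$, and leaves no marginal value above $O(b)$.

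\begin{lemma}\label{lem:threshold}
Let $X$ be the final set of Algorithm~\ref{alg:threshold} and let $b=\min\{|X|,k\}$. Then $|X|\le B$, the gap decreases by at least $b^2/2$, and $F(u\mid X)\le2b+4$ for every $u\notin X$ with $q_u<1$.
\end{lemma}
\begin{proof}
The $i$-th accepted element increases $F$ by at least $\min\{i-1,k\}+1$, and $F$ takes values in $[-B,0]$. This proves the first two claims.

Suppose that $u$ was rejected when the current set was $X'\subseteq X$. Then $F(u\mid X')\le b+3$. With probability at least $1-(H+1)\tau$, the vector $x\sim q$ vanishes on $X+u$. In that case Lemma~\ref{lem:basic}(i) gives
\[
\ln\frac{f(x[X+u])}{f(x[X])}=\ln\big(1+\pi_u(x[X])\big)\le b+\ln\big(1+\pi_u(x[X'])\big)=b+\ln\frac{f(x[X'+u])}{f(x[X'])} .
\]
Otherwise the two log-ratios differ by at most $2H$. Therefore $F(u\mid X)\le F(u\mid X')+b+2H(H+1)\tau\le2b+4$.
\end{proof}

The next lemma is the key to both upper bounds. It shows that stress accounts for the gap, and also for every element whose marginal is underestimated by the sparsified distribution.

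\begin{lemma}\label{lem:stress}
Suppose that $q$ has no zero entry. Let $U=\{u:q_u<1\}$ and $r_u=\bE_{x\sim q}[x_u\pi_u(x)]$. Then $r_u\le q_ue_u$ for $u\in U$, $\sum_{u\in U}q_ue_u\le2Hk$, and
\begin{equation}\label{eq:stress}
G(q)+\sum_{u}\Big(\nu_u\ln\frac{\nu_u}{r_u}-\nu_u+r_u\Big)\le\sum_{u\in U}\nu_ue_u .
\end{equation}
Every term of the sum on the left is non-negative.
\end{lemma}
\begin{proof}
Note that $\sum_ur_u=k$. For $u\in U$ put $\rho=\pi_u^\circ/q_u$, which is independent of $x_u$. Then
\[
r_u=q_u\,\bE\Big[\frac{\rho}{1+\rho}\Big]\qquad\text{and}\qquad e_u=\bE[\ln(1+\rho)] .
\]
Since $\ln(1+\rho)\le H$, we have $\frac{\rho}{1+\rho}\le\ln(1+\rho)\le2H\frac{\rho}{1+\rho}$. So $r_u\le q_ue_u\le2Hr_u$, which proves the first two claims.

Next, $\pi_u(x)\le\pi_u^\circ=\frac{q_u\rho}{1+\rho}\cdot(1+\rho)$, and Jensen's inequality gives $\bE[\ln\pi_u(x)]\le\ln r_u+e_u$. For $u\notin U$ we have $x_u=1$, and hence $\bE[\ln\pi_u(x)]\le\ln r_u$. Taking expectations in Lemma~\ref{lem:basic}(ii) and using $\sum_ur_u=\sum_u\nu_u$ yields~\eqref{eq:stress}. The last claim follows from $\ln a\ge1-1/a$.
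\end{proof}

Define the \emph{deficit} $d_u$ to be the least integer $i\ge0$ with $q_u\tau^{-i}\ge\min\{1,\nu_u/\tau\}$. Call $u$ \emph{deficient} if $d_u\ge1$, and let $W(q)=\sum_u\nu_ud_u$. These quantities are used only in the analysis. Let $G_j$ and $W_j$ be the values of $G$ and $W$ at the end of iteration $j$, where $j=0$ refers to the end of Line~1. Let $b_j$ be the number $b$ of Lemma~\ref{lem:threshold} in iteration $j$. Let $m_j\le k$ be the sum of $\nu_u$ over the deficient elements marked in that iteration.

\begin{lemma}\label{lem:rec}
We have $G_0\le6k^2+k\ln n$ and $W_0\le kD$. For $j\ge1$,
\begin{gather}
G_{j-1}-G_j\ge b_j^2/2,\qquad W_{j-1}-W_j\ge m_j,\label{eq:progress}\\
G_j+\lambda W_j\le16\,m_j(b_j+\ln n)+6Hk\tau.\label{eq:bound}
\end{gather}
\end{lemma}
\begin{proof}
Let $A=S_0\cup X$ after the first pass. By Lemma~\ref{lem:threshold}, elements outside $A$ have price at most $e^{2k+4}$ at $\one_A$, and elements of $A$ have price at most $1$. Since $\sum_u\nu_u\ln(1/\nu_u)\le k\ln n$, Lemma~\ref{lem:basic}(ii) gives $G_0\le-\ln f(\one_A)\le6k^2+k\ln n$. Also $d_u\le D$, so $W_0\le kD$. The inequalities~\eqref{eq:progress} hold by Lemma~\ref{lem:threshold}, the monotonicity of $G$ and $W$, and the fact that marking a deficient element lowers its deficit by one.

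To prove~\eqref{eq:bound}, consider $q$ at the moment of marking in iteration $j$. Every $u\in U$ satisfies $F(u\mid X)=\bE[\ln(1+\pi_u^\circ)]-q_ue_u$, and $q_ue_u\le\tau H\le1$. Hence
\[
e_u\le\bE[\ln(1+\pi^\circ_u)]+\ln(1/q_u)\le2b_j+5+2\ln n .
\]
We split the right side of~\eqref{eq:stress} into three parts. Elements of $U$ that are not deficient have $\nu_u\le\tau q_u$, so they contribute at most $2Hk\tau$. Unmarked deficient elements have $e_u\le\tau^2$, so they contribute at most $k\tau^2$. Marked deficient elements contribute at most $m_j(2b_j+5+2\ln n)$.

On the left side, an unmarked deficient element has $r_u\le q_u\tau^2$ and $\nu_u>q_u\tau^{2-d_u}$. Its term is therefore at least $\nu_u(\lambda d_u-1)\ge\lambda\nu_ud_u/2$. These terms sum to at least $\frac\lambda2(W(q)-m_jD)$, and $\lambda D\le2\ln n$. Altogether,
\[
G(q)+\tfrac{\lambda}{2}W(q)\le m_j(2b_j+5+3\ln n)+3Hk\tau .
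\]
This implies~\eqref{eq:bound}, since the final update increases neither $G$ nor $W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mode}(a)}

\begin{lemma}\label{lem:rate}
For $J\ge1$ we have $G_J=O(k^2\min\{J,D\}^2/J^3+k\log n)$.
\end{lemma}
\begin{proof}
Let $E_j=G_j-17k\ln n$, so that $E_0\le6k^2$, and assume that $E_J>0$. By~\eqref{eq:bound}, $E_j\le16m_jb_j$. By~\eqref{eq:progress}, it follows that $E_{j-1}-E_j\ge E_j^2/(512m_j^2)$.

Since $\sum_{j\le J}m_j\le k\min\{J,D\}$, at least $J/2$ iterations have $m_j\le\bar m:=2k\min\{J,D\}/J$. In each of them, either $E_j\le E_{j-1}/2$ or
\[
\frac1{E_j}-\frac1{E_{j-1}}\ge\frac{E_j}{512\,\bar m^2E_{j-1}}\ge\frac1{1024\,\bar m^2} .
\]
One of these alternatives occurs at least $J/4$ times. Thus $E_J\le\max\{6k^22^{-J/4},\,4096\,\bar m^2/J\}$.
\end{proof}

If $p\ge4$, run Algorithm~\ref{alg:main} with $J=\min\{k,\lfloor(p-2)/2\rfloor\}$, so that $G_J=O(\Lambda+k\log n)$. In one more pass, draw $O(\log n)$ vectors $x\sim q$. By Markov's inequality, applied to $2k\ln n-\ln f(x)\ge0$, each of them satisfies $-\ln f(x)\le2G_J+2k\ln n$ with probability at least $1/2$. Keep the vector with the largest estimated value of $f$. If $p\le3$, use instead the vector $x=\one_A$ from the first pass. In both cases $-\ln f(x)=O(\Lambda+k\log n)$ with high probability.

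Now output a set $S$ drawn with probability $\mu(S)x^S/f(x)$, which needs only the stored support of $x$. With probability at least $1-n^{-2}$, this set satisfies $\mu(S)x^S\ge n^{-k-2}f(x)$. Since $x^S\le n^{2k}$, its loss is at most $-\ln\mu(S)=O(\Lambda+k\log n)$.\qed

\subsection{Proof of Theorem~\ref{thm:sample}(a)}

Let $\Gamma_j=G_j+\lambda W_j$. By Lemmas~\ref{lem:rec} and~\ref{lem:rate}, we have $\Gamma_j=O(k\log n)$ after $\lceil(kD^2/\ln n)^{1/3}\rceil=O(p^*+1)$ iterations. Consider a later iteration with $\Gamma_j>\eps^3/100$. Lemma~\ref{lem:rec} gives
\[
\Gamma_j\le32\,m_j(b_j+\ln n)\qquad\text{and}\qquad\Gamma_{j-1}-\Gamma_j\ge b_j^2/2+\lambda m_j .
\]
If $b_j\le\ln n$, then $\lambda m_j=\Omega(\Gamma_j/D)$, and so $\Gamma_{j-1}\ge(1+\Omega(1/D))\Gamma_j$. The same conclusion holds if $\Gamma_{j-1}\ge2\Gamma_j$. There are $O(D\log\frac{k\log n}{\eps})$ iterations of these two kinds.

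In every other iteration $m_jb_j\ge\Gamma_j/64$, and the AM--GM inequality gives
\[
\Gamma_{j-1}-\Gamma_j\ge\tfrac32(\lambda m_jb_j)^{2/3}=\Omega\big((\lambda\Gamma_{j-1})^{2/3}\big) .
\]
Then $\Gamma^{1/3}$ drops by $\Omega(\lambda^{2/3})$, which can happen only $O((k\log n/\lambda^2)^{1/3})=O(p^*)$ times. So, within the stated number of passes, we reach a vector $q$ with $G(q)+\lambda W(q)\le\eps^3/100$.

\emph{Sampling.} Draw $x\sim q$ in one more pass, and output $S$ with probability $\mu(S)x^S/f(x)$. Fix a set $S$, and let $z$ equal $1/q_u$ on $S$ and $1$ elsewhere. By Jensen's inequality and multi-affinity, $S$ is output with probability
\[
\mu(S)\cdot\bE\big[1/f(x)\;\big|\;x_u=1/q_u\text{ for all }u\in S\big]\ge\mu(S)/f(z) .
\]
If $S$ has no deficient element, then~\eqref{eq:tangent} at the point $\one$ gives $\ln f(z)\le\sum_{u\in S}\nu_u(1/q_u-1)\le k\tau$. A set drawn from $\mu$ has a deficient element with probability at most $W(q)$. The total variation distance is therefore at most $W(q)+k\tau\le\eps/2$.

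\emph{Counting.} We have $\bE[f(x)]=1$, and so $\bE[f(x)-1-\ln f(x)]=G(q)$. The function $a-1-\ln a$ is non-negative, and is at least $\eps^2/24$ when $|a-1|\ge\eps/2$. Hence $|f(x)-1|<\eps/2$ with probability at least $1-\eps/4$. We output an estimate of $Zf(x)$, which is a weighted sum of oracle values over the stored support of $x$.

In both cases, the remaining slack covers the errors of the implementation in Appendix~\ref{sec:estimates}.\qed

\section{Distributed Algorithm}\label{sec:distributed}

We spread the elements over $O(n/s)$ machines and keep each $q_u$ with its element. The samples and accepted sets of Algorithm~\ref{alg:main} occupy at most $\sqrt s$ words (Appendix~\ref{sec:estimates}). They can be collected on a coordinator and broadcast in $O(1/\delta)$ rounds along a tree of degree $\Theta(\sqrt s)$. Marking is then a local operation. It remains to replace the sequential pass of Algorithm~\ref{alg:threshold}.

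\paragraph{Proof of Theorem~\ref{thm:mr}(a).}
Let $Y=\{u:q_u<1\}$, and repeat the following step while $Y\ne\varnothing$. The coordinator obtains $\lceil H/\tau\rceil$ independent uniform elements of $Y$ and processes them in order by the rule of Algorithm~\ref{alg:threshold}, skipping those already in $X$. It broadcasts all values that $X$ took during this step. The machines then delete from $Y$ every element that belongs to one of these sets, or that the rule would reject at one of them.

Let $\phi$ be the fraction of $Y$ that survives the step, and let $\phi_i$ be the fraction of $Y$ that would be accepted at the time of the $i$-th draw. Then $\phi\le\phi_i$ for all $i$. Moreover, $\sum_i\bE[\phi_i]$ is the expected number of acceptances, which is at most $H$. Thus $\bE[\phi]\le\tau$, and $Y$ is empty after $4D$ steps except with probability $n\tau^{4D}\le n^{-3}$.

At that point every element outside $X$ with $q_u<1$ is rejected at some earlier value of $X$. This, together with the acceptance rule, is all that the proof of Lemma~\ref{lem:threshold} uses. Since $D=O(1/\delta)$, each iteration of Algorithm~\ref{alg:main} takes $O(1/\delta^2)$ rounds, and the bounds of Section~\ref{sec:streaming} give the result.\qed

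\section{Lower Bounds}\label{sec:lower}

Our hard distributions are built from \emph{levels} $N_1,\dots,N_P\subseteq\cN$, where $P\ge2$ and, for $i<j$, either $N_j\subseteq N_i$ or $N_i\cap N_j=\varnothing$. The weight of $S$ depends only on the counts $y_j(S)=|S\cap N_j|$. Informally, its logarithm is a smoothed version of a multiple of $t\cdot\min_j(y_j+2jt)$. A level is then invisible until many elements of the previous level are at hand. The smoothing has to become wider as the counts grow, and we achieve this by integrating over an auxiliary real variable $w$.

Let $\kappa=10^{-6}$, and let $t$ be an integer such that
\begin{equation}\label{eq:t}
t\ge C_1(P+\ln n)
\end{equation}
for a large absolute constant $C_1$. Let $\varphi(z,\eta)=(z-\eta)_+^{10}/(1+\eta)^8$. For $w\ge0$ and $y\in\mathbb{R}_{\ge0}^P$, define
\[
\ell_j=(w-2j-y_j/t)_+,\qquad R_j=1+y_j/t,\qquad\xi_j=\ell_j/R_j,\qquad\sigma(w,y)=\sum_jR_j\xi_j^9,
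\]
\[
V(w,y)=\kappa t^2\Big[\frac{(w-4P)^2}{8P}+\sum_{j=1}^P\varphi(w-2j,\,y_j/t)\Big].
\]
Primes denote derivatives with respect to $w$. We have
\begin{equation}\label{eq:V}
V'=\kappa t^2\Big[\frac{w-4P}{4P}+10\sigma\Big],\qquad V''=\kappa t^2\Big[\frac1{4P}+90\sum_j\xi_j^8\Big].
\end{equation}
The function $\sigma$ is non-increasing in $y$. As a function of $w$, it vanishes on $[0,2]$, is strictly increasing once it is positive, and is unbounded. Let $\bar w(y)>2$ be the unique solution of $\sigma(w,y)=1$. The oracle returns the weight $\Psi(y(S))$ for a $k$-set $S$, where
\[
\Psi(y)=\int_0^{\bar w(y)}e^{-V(w,y)}\,dw .
\]

\begin{lemma}\label{lem:hide}
\begin{enumerate}
\item[(i)] If $y_j\le t/2$, then $\Psi(y)$ does not depend on $y_{j+1},\dots,y_P$.
\item[(ii)] If $y_P=0$, and $y^*_j\ge4Pt$ for all $j$, then $\Psi(y^*)\ge e^{\kappa t^2P/16}\,\Psi(y)$.
\item[(iii)] For all $y$ we have $e^{-2\kappa t^2P}\le\Psi(y)\le1$.
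\end{enumerate}
\end{lemma}
\begin{proof}
(i) At $w=2j+2$ we have $\ell_j\ge3/2\ge R_j$, so $\sigma\ge1$. Thus $\bar w(y)\le2j+2$. For $w\le2j+2$, the terms of $\sigma$ and $V$ with index larger than $j$ vanish.

(ii) As in (i), $\bar w(y)\le2P+2\le3P$, and so $\Psi(y)\le3Pe^{-\kappa t^2P/8}$. For $y^*$, all $\ell_j$ vanish when $w\le4P$. Integrating over $[4P-1,4P]$ gives $\Psi(y^*)\ge e^{-\kappa t^2/(8P)}$. Now use $P\ge2$ and~\eqref{eq:t}.

(iii) For the lower bound, integrate over $[0,1]$. For the upper bound, drop the terms $\varphi$ and integrate over $\mathbb{R}$, which gives $(8\pi P/(\kappa t^2))^{1/2}\le1$.
\end{proof}

\subsection{Why Is the Distribution Strongly Log-Concave?}

We need two published results.
\begin{itemize}
\item A distribution with full support on the $k$-subsets of $\cN$ is SLC if the following holds for every set $T$ of size $k-2$: the matrix indexed by $\cN\setminus T$, with off-diagonal entries $\mu(T+u+v)$ and zero diagonal, has at most one positive eigenvalue~\cite{bh}.
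\item Let $w$ have density proportional to $e^{-V}$ on a compact interval, where $V$ is twice continuously differentiable and $V''>0$. Then every continuously differentiable $h$ with $\bE[h]=0$ satisfies $\bE[h^2]\le\bE[(h')^2/V'']$. This is the Brascamp--Lieb inequality~\cite{bl}.
\end{itemize}

\begin{lemma}\label{lem:moment}
If $\sigma(w,y)\le1$, then $\xi_j\le1$ for all $j$, and $\sum_j\xi_j^6\le3$.
\end{lemma}
\begin{proof}
The first claim holds since $R_j\ge1$. If $\xi_j>0$, then $w-2j=y_j/t+\ell_j\le2R_j-1$. List the indices with $\xi_j>0$ in decreasing order, numbered $i=0,1,\dots$. The $i$-th has $w-2j>2i$, and so $R_j\ge\max\{1,i+1/2\}$. Hence the sum of $R_j^{-2}$ over these indices is at most $2$. Finally, $\xi_j^6\le R_j\xi_j^9$ if $R_j\xi_j^3\ge1$, and $\xi_j^6\le R_j^{-2}$ otherwise.
\end{proof}

The dependence of the cutoff $\bar w$ on $y$ is what makes Lemma~\ref{lem:hide}(i) exact. The next lemma shows that, locally, this dependence is negligible.

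\begin{lemma}\label{lem:cutoff}
If $y_j\le\tilde y_j\le y_j+2$ for all $j$, then $\Psi(\tilde y)=(1+\zeta)\int_0^{\bar w(y)}e^{-V(w,\tilde y)}dw$ for some $0\le\zeta\le\frac1{2n}$.
\end{lemma}
\begin{proof}
Let $\bar w=\bar w(y)$. Since $\bar w(\tilde y)\ge\bar w$, we have $\zeta\ge0$. On the segment from $(\bar w,y)$ to $(\bar w-0.01,\tilde y)$ we have $\sigma\le1$. There Lemma~\ref{lem:moment} gives $\sigma'=9\sum_j\xi_j^8\le27$ and $\sum_j|\partial\sigma/\partial y_j|=\frac1t\sum_j(9\xi_j^8+8\xi_j^9)\le51/t$. So $\sigma(\bar w-0.01,\tilde y)\ge1-0.27-102/t\ge1/2$.

By~\eqref{eq:V}, $V'(w,\tilde y)\ge4\kappa t^2$ for all $w\ge\bar w-0.01$. Shifting the variable by $0.01$ gives
\[
\int_{\bar w}^\infty e^{-V(w,\tilde y)}dw\le e^{-\kappa t^2/25}\int_0^\infty e^{-V(w,\tilde y)}dw .
\]
Hence $\zeta\le2e^{-\kappa t^2/25}\le1/(2n)$ by~\eqref{eq:t}.
\end{proof}

Fix $y$, and write $V_j(a)=\kappa t^2\varphi(w-2j,(y_j+a)/t)$. Define the following functions of $w$:
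\[
\alpha_j=V_j(0)-V_j(1),\qquad\theta_j=V_j(0)-2V_j(1)+V_j(2),\qquad\theta=\sum_j\theta_j .
\]

\begin{lemma}\label{lem:pointwise}
Let $0\le w\le\bar w(y)$. Then $\theta_j\ge0$ for all $j$, $\theta\le\ln2$, and $\alpha_j'=0$ whenever $\theta_j=0$. Moreover,
\[
e^{\theta}\sum_{j:\,\theta_j>0}\frac{(\alpha_j')^2}{\theta_j}\le V''(w,y) .
\]
\end{lemma}
\begin{proof}
In terms of $\xi=(z-\eta)_+/(1+\eta)$, direct differentiation gives
\[
-\varphi_{z\eta}=\Phi_1(\xi):=90\xi^8+80\xi^9,\qquad\varphi_{\eta\eta}=\Phi_2(\xi):=90\xi^8+160\xi^9+72\xi^{10} .
\]
We have $90\xi^8\Phi_2-\Phi_1^2=80\xi^{18}$. For $0<\xi\le1$ we also have $\Phi_2\le322\xi^8$, and therefore
\begin{equation}\label{eq:margin}
\Phi_1^2/\Phi_2\le90\xi^8-\xi^{10}/5 .
\end{equation}
Fix $j$, omit it from $\ell_j,R_j,\xi_j$, and let $\xi(a)=(\ell-a)_+/(R+a)\le\xi$. Then
\[
\alpha_j'=\kappa t^2\int_0^{1/t}\Phi_1(\xi(a))\,da,\qquad\theta_j=\kappa t^2\int_0^{1/t}\!\!\int_0^{1/t}\Phi_2(\xi(a_1+a_2))\,da_1\,da_2 .
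\]
Both vanish if $\ell=0$. Suppose that $\ell>0$. Then $0<\theta_j\le322\kappa\xi^8$, and we claim that
\begin{equation}\label{eq:level}
(\alpha_j')^2/\theta_j\le\kappa t^2\big(90\xi^8-\xi^{10}/5+O(\xi^7/t)\big) .
\end{equation}
Since $\ell\le R$, we have $\xi(a)\ge(1-2a/\ell)\xi$, and thus $\Phi_2(\xi(a))\ge(1-20a/\ell)\Phi_2(\xi)$.

If $\ell\ge80/t$, then $\alpha_j'\le\kappa t\Phi_1(\xi)$ and $\theta_j\ge\kappa(1-\frac{40}{t\ell})\Phi_2(\xi)$. So $(\alpha_j')^2/\theta_j\le\kappa t^2(1+\frac{80}{t\ell})\Phi_1^2/\Phi_2$, and~\eqref{eq:level} follows from~\eqref{eq:margin} and $\ell\ge\xi$.

If $\ell<80/t$, we use $\alpha_j'\le\kappa t^2\ell\,\Phi_1(\xi)$. Restricting the double integral to $a_1,a_2\le\ell/80$ gives $\theta_j\ge\kappa t^2(\ell/80)^2\Phi_2(\xi)/2$. So $(\alpha_j')^2/\theta_j=\kappa t^2\cdot O(\xi^8)$, and~\eqref{eq:level} follows from $\xi\le\ell<80/t$.

Let $\Sigma_i=\sum_j\xi_j^i$. By Lemma~\ref{lem:moment}, $\theta\le322\kappa\Sigma_8\le\ln2$, so $e^\theta\le1+644\kappa\Sigma_8$. By Cauchy--Schwarz, $\Sigma_8^2\le\Sigma_6\Sigma_{10}\le3\Sigma_{10}$. Summing~\eqref{eq:level}, we obtain
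\[
\frac{e^\theta}{\kappa t^2}\sum_{j:\,\theta_j>0}\frac{(\alpha_j')^2}{\theta_j}\le90\Sigma_8-\frac{\Sigma_{10}}5+57960\,\kappa\,\Sigma_8^2+O(1/t)\le90\Sigma_8+O(1/t) .
\]
By~\eqref{eq:t}, the last error term is at most $1/(4P)$. Comparing with~\eqref{eq:V} completes the proof.
\end{proof}

\begin{lemma}\label{lem:slc}
The distribution $\mu(S)\propto\Psi(y(S))$ on the $k$-subsets of $\cN$ is SLC.
\end{lemma}
\begin{proof}
Fix $T$ of size $k-2$ and let $y=y(T)$. Expectations below refer to the density $e^{-V(w,y)}/\Psi(y)$ on $[0,\bar w(y)]$. For $u\notin T$, let $\chi_u\in\{0,1\}^P$ indicate the levels that contain $u$, and let $\psi_u=\exp(\sum_{j:\,u\in N_j}\alpha_j)$. For all $u,v\notin T$, including $u=v$, define
\[
K_{uv}=\frac1{\Psi(y)}\int_0^{\bar w(y)}e^{-V(w,\,y+\chi_u+\chi_v)}dw=\bE\Big[\psi_u\psi_v\exp\Big(-\sum_{j:\,u,v\in N_j}\theta_j\Big)\Big] .
\]
If $N_j$ contains both $u$ and $v$, then the earlier levels containing both are exactly the earlier levels containing $N_j$. The last exponential therefore telescopes:
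\[
\exp\Big(-\sum_{j:\,u,v\in N_j}\theta_j\Big)=1-\sum_{j:\,u,v\in N_j}\omega_j,\qquad\omega_j=(1-e^{-\theta_j})\exp\Big(-\sum_{i<j:\,N_i\supseteq N_j}\theta_i\Big)\ge\theta_je^{-\theta} .
\]
For a real vector $\gamma$ indexed by $\cN\setminus T$, let $h=\sum_u\gamma_u\psi_u$ and $h_j=\sum_{u\in N_j\setminus T}\gamma_u\psi_u$. Then
\[
\gamma^\top K\gamma=\bE[h^2]-\bE\Big[\sum_j\omega_jh_j^2\Big]\qquad\text{and}\qquad h'=\sum_j\alpha_j'h_j .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:pointwise}, $(h')^2\le V''\sum_j\omega_jh_j^2$ pointwise. The Brascamp--Lieb inequality now shows that $\gamma^\top K\gamma\le0$ on the hyperplane $\{\gamma:\bE[h]=0\}$.

Let $M$ have zero diagonal and off-diagonal entries $\Psi(y(T+u+v))/\Psi(y)$. By Lemma~\ref{lem:cutoff}, $|M_{uv}-K_{uv}|\le K_{uv}/(2n)$ for $u\ne v$. Since $\theta\le\ln2$, we also have $K_{uv}\le(\bE[\psi_u^2]\,\bE[\psi_v^2])^{1/2}\le2\sqrt{K_{uu}K_{vv}}$. Hence
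\[
\gamma^\top M\gamma\le\gamma^\top K\gamma-\sum_uK_{uu}\gamma_u^2+\frac1n\Big(\sum_u\sqrt{K_{uu}}\,|\gamma_u|\Big)^2\le\gamma^\top K\gamma .
\]
So $M$ is negative semidefinite on a hyperplane, and has at most one positive eigenvalue.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:mode}(b), \ref{thm:sample}(b) and~\ref{thm:mr}(b)}

\paragraph{The random instance.}
Given integers $P\ge2$ and $d\ge1$, let
\[
Q=\lceil P/d\rceil,\qquad t=\lfloor k/(4PQ)\rfloor,\qquad g=sk^2 .
\]
Fix $Q$ disjoint \emph{blocks} of $4Pt\,g^d$ elements each. They fit in $\cN$ if $(sk^3)^d\le n$. For $j\le Q$, the \emph{parent} of level $j$ is block $j$, and for $j>Q$ it is $N_{j-Q}$. Let $N_j$ be a uniformly random subset containing a $1/g$ fraction of its parent. In particular, given $N_1,\dots,N_{j-1}$, each element lies in $N_j$ with probability at most $1/g$.

Every block contains a chain of at most $d$ levels. Taking $4Pt$ elements from the smallest level of each block, and padding, gives a $k$-set with all counts at least $4Pt$. Assume that~\eqref{eq:t} holds. By Lemmas~\ref{lem:hide} and~\ref{lem:slc}, the distribution is SLC, every $k$-set has probability at least $e^{-k^2}n^{-k}$, and
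\begin{equation}\label{eq:loss}
\text{every $k$-set disjoint from $N_P$ has loss at least }\kappa t^2P/16 .
\end{equation}
The \emph{$i$-truncated oracle} answers a query $S$ with $\Psi(y_1(S),\dots,y_i(S),0,\dots,0)$. We fix the algorithm's random bits and compare its real run with an \emph{ideal run} that uses truncated oracles.

\paragraph{Mode finding in a stream.}
Let $L=\min\{p,\log_sn\}$, $P=2p+1$ and $d=\max\{1,\lfloor L/2\rfloor\}$. The assumptions on $s$ give $(sk^3)^d\le n$. We have $Q\ge3$ and $Q=\Theta(p/L)$. The hypothesis $\Lambda\ge Ck\ln n$ says that $kL/p^2\ge C(p/L)\ln n$, which is at least $C\max\{p,\ln n\}$. Hence $t=\Theta(kL/p^2)$, condition~\eqref{eq:t} holds, and $t^2P=\Theta(\Lambda)$.

Each pass consists of $Q$ segments, which present the blocks in the order $Q,Q-1,\dots,1$. Elements outside all blocks join the last segment, and the order within each segment is fixed in advance. The ideal run keeps a counter $i$, initially $0$, and uses the $i$-truncated oracle. At the start of a segment whose block contains level $i+1$, the counter increases by one. The next level then lies in a block that has already been presented in this pass, unless the current block is $Q$. So the counter increases at most twice per pass, and $i\le P-1$ throughout.

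Consider a segment, after the update of $i$. Its elements are disjoint from $N_{i+1}$. In the ideal run, the elements stored at its start are determined by $N_1,\dots,N_i$, so they meet $N_{i+1}$ with probability at most $s/g$. If they do not, then every query in this segment has $y_{i+1}=0$, and by Lemma~\ref{lem:hide}(i) the truncated oracle answers correctly. The ideal output is determined by $N_1,\dots,N_{P-1}$, so it meets $N_P$ with probability at most $k/g$.

Thus, except with probability $(pQs+k)/g\le1/k$, the two runs coincide and the output misses $N_P$. By averaging, this holds for some fixed instance with probability at least $1-1/k$ over the algorithm's random bits. Theorem~\ref{thm:mode}(b) follows from~\eqref{eq:loss}.

\paragraph{Mode finding in MapReduce.}
Let $P=p+1$ and $d=1$. The hypothesis on $p$ gives $t=\Theta(k/p^2)$ and~\eqref{eq:t}, so $t^2P=\Theta(k^2/p^3)$. We allow the contents of the machines to be chosen arbitrarily on the basis of all answers from earlier rounds. In round $i$, the ideal run uses the $i$-truncated oracle.

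The contents of the machines in round $i$ of the ideal run are determined by $N_1,\dots,N_{i-1}$. A given machine therefore holds more than $t/2$ elements of $N_i$ with probability at most $(s/g)^{t/2}=k^{-t}$. If no machine does, then all answers in round $i$ are correct by Lemma~\ref{lem:hide}(i). The ideal output is again determined by $N_1,\dots,N_{P-1}$. So, except with probability $pn^{10}k^{-t}+k/g\le1/k$, the two runs coincide and the output misses $N_P$. This proves the first claim of Theorem~\ref{thm:mr}(b).

\paragraph{Sampling and counting.}
For Theorem~\ref{thm:sample}(b), take $p=\lfloor C^{-1/3}p^*\rfloor$. Since $p^*\ge k^{1/9}\log_sn$ and $k$ is large, we have $p\ge\log_sn$, and hence $\Lambda\ge Ck\ln n$. In both models, then, the analysis above applies, and $\kappa t^2P/16\ge(k+1)\ln n$ when $C$ is large.

By~\eqref{eq:loss}, the sets disjoint from $N_P$ have total probability at most $1/n$. On some instance the algorithm outputs such a set with probability at least $1-1/k$, so its total variation distance from $\mu$ exceeds $1/2$.

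For counting, consider also the instance in which $N_P$ is replaced by the empty set. It is SLC by Lemma~\ref{lem:slc}. By symmetry, neither normalizing constant depends on the random choice of the levels, and by Lemma~\ref{lem:hide}(ii) they differ by a factor of at least $n>4$. The ideal run is the same for the two instances, and each real run agrees with it with probability at least $1-1/k$. A successful estimator would thus force the ideal output into each of two disjoint intervals with probability at least $2/3-1/k>1/2$. This is impossible.\qed

\section{Conclusion}

We determined the pass and round complexity of sampling, counting and mode finding for SLC distributions. The quadratic term in the guarantees of~\cite{kazemi} survives any constant number of passes. The same quadratic correction, applied to the expected logarithm of a sparsified generating polynomial, removes it at the optimal rate. Two questions remain. The first is the complexity of mode finding with loss between $k$ and $k\log n$. The second is whether the lower bounds extend from the element-store model to explicitly represented distributions.

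\appendix
\section{Computing the Estimates in Algorithm~\ref{alg:main}}\label{sec:estimates}

We count an element, an oracle value or a number as one word, with arithmetic at unit cost. The quantities $k$, $H$, $\ln n$, $1/\eps$ and $J$ are all $\tau^{-O(1)}$.

\paragraph{Offline computations.}
Let $x\ge\one_{S_0}$ be a vector whose support is stored. The distribution proportional to $\mu(S)x^S$ is SLC. Started at $S_0$, its down-up walk is within total variation distance $\eps'$ of it after $O(k\log(k/\eps'))$ steps~\cite[Theorem~1]{alovv}. By the standard reduction from counting to sampling (see~\cite{alov}), $Zf(x)$ can be estimated within a factor $1\pm\eps'$, with failure probability $\delta'$, in time polynomial in the support size, $1/\eps'$ and $\log(1/\delta')$. This covers the final steps of both proofs in Section~\ref{sec:streaming}.

\paragraph{The estimates.}
Let $q$ be the vector at the start of an iteration. A \emph{modification} of $x\sim q$ overwrites at most $H+1$ coordinates $u$ having $q_u<1$ by values from $\{0,1,1/q_u\}$. There are at most $(3n+1)^{H+1}$ modifications. Each value $F(u\mid X)$ needed in the iteration, and each stress with respect to $q[X]$, is the difference between the expectations of $\ln(Zf)$ under two modifications.

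Since $\ln(Zf)$ lies in an interval of length $H$, Hoeffding's inequality shows that $O(H^3\tau^{-4}\ln n)$ independent samples estimate all these expectations simultaneously within $\tau^2/16$, except with probability $n^{-3}$. We evaluate $\ln(Zf)$ on the modified samples within another $\tau^2/16$, using one stored random seed for all evaluations. A seed of length $\tau^{-O(1)}$ allows a union bound over all samples and modifications. The resulting estimates have error at most $\tau^2/4$, and are fixed functions of the stored data. In Line~1 the vector $x=\one_{S_0}$ is deterministic, so no sampling pass is needed there.

\paragraph{Memory.}
We keep the samples, the seed and the accepted set of every iteration. When an element $u$ arrives, we recompute $q_u$ by replaying the earlier marking decisions, which involve only $u$ and stored elements. Marking therefore needs no pass of its own.

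After Line~1 we have $\sum_uq_u\le k+H+1$. In each iteration, the accepted elements add at most $H$ to this sum. Marked elements have $e_u\ge\tau^2/4$, so by Lemma~\ref{lem:stress} their probabilities sum to at most $8Hk/\tau^2$ before the update, and to at most $8Hk/\tau^3$ after it. Hence $\sum_uq_u=\tau^{-O(1)}$ throughout. By a Chernoff bound, all samples have support of size $\tau^{-O(1)}$, except with probability $n^{-3}$. We abort if this bound fails.

The total memory and the time per element are therefore $\tau^{-O(1)}$, with an absolute constant in the exponent. We choose $c$ in $\tau=s^{-c}$ so that this is at most $\sqrt s$. In particular $J\le n$, and the total failure probability is $O(n^{-2})$.

\end{document}
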